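\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{algorithm}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Ph}{\mathbf{\Phi}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\mr}{\operatorname{mr}}

\begin{document}
\title{\Large\bf Learning the Transform in Tensor SVD Is NP-Hard\\ to Approximate Within a Polynomial Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
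\maketitle

\begin{abstract}
We study the problem of learning the transform under which a given third-order tensor has the smallest tubal rank. Let $n$ be the smaller side of the frontal slices, so that every transform gives tubal rank at most $n$. We prove that, for every $\varepsilon>0$, it is NP-hard to distinguish tensors of tubal rank at most $10$ under some real orthogonal transform from tensors of tubal rank larger than $n^{1/2-\varepsilon}$ under every complex invertible transform. Consequently, unless $\mathrm{P}=\mathrm{NP}$, no efficient method attains any multiple of the optimal rank-$10$ truncation error, even if it may use tubal rank $n^{1/2-\varepsilon}$. The main step concerns matrices: given linear measurements that are fitted exactly by a real $n\times n$ matrix of rank one, it is NP-hard to fit them by a matrix of rank at most $n^{1/2-\varepsilon}$. The reductions are deterministic and do not use the PCP theorem.
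\end{abstract}

\section{Introduction}

Low-rank models of third-order tensors are a standard way to compress, denoise and complete data such as videos and hyperspectral images. Their usefulness depends on whether the rank can be computed. The CP rank is NP-hard to compute \cite{hastad}, and so is a best rank-one approximation \cite{hillar}.

The tensor singular value decomposition (SVD) of Kilmer and Martin \cite{km} avoids this difficulty. It applies the Fourier transform along the third dimension and then takes a matrix SVD of each frontal slice. The largest rank of these slices is the tubal rank. Kernfeld et al.\ \cite{kka} allowed any invertible transform, and Song et al.\ \cite{snz} worked with the tubal rank under a general unitary transform, which is the notion used here. Kilmer et al.\ \cite{khan} proved an Eckart--Young theorem for every fixed unitary transform. Once the transform is given, both the rank and the best low-rank approximation are therefore easy to compute.

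The tubal rank depends strongly on the transform, so one would like to learn the best transform from the data. Kong et al.\ \cite{kong} proposed data-dependent orthogonal transforms for tensor completion. Newman and Keegan \cite{nk} posed the search for an optimal transform as an optimization problem over the orthogonal group and solved it locally by variable projection. To our knowledge, it has remained open whether an efficient method can find a transform whose tubal rank is within a constant or polylogarithmic factor of the optimum. The closest negative result that we know is the NP-hardness of separability testing, due to Gurvits \cite{gurvits}. Separability corresponds to tubal rank exactly one after enough zero slices have been appended, so that result does not exclude a factor of two.

A related problem for matrices is affine rank minimization, in which one seeks a matrix of least rank that agrees with given linear measurements. Recht et al.\ \cite{rfp} solved it under a restricted isometry condition. For general measurements over the reals, the diagonal case is hard to approximate within $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial algorithms \cite{abss,ak}. Hardt et al.\ \cite{hmrw} gave conditional constant-factor hardness for bounded matrix completion. Over fields of characteristic two, Guruswami et al.\ \cite{grt} used moment matrices to separate rank one from rank $n^{o(1/\log\log n)}$, assuming that NP has no subexponential algorithms. None of these factors is polynomial. Polynomial factors were recently obtained by OpenAI \cite{openai} for the closest vector and binary nearest codeword problems.

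Our contributions are the following.
(i) It is NP-hard to distinguish optimal tubal rank at most $10$ from optimal tubal rank larger than $n^{1/2-\varepsilon}$. One reduction covers orthogonal, unitary and invertible transforms.
(ii) For affine rank minimization over $\R$ or $\C$, it is NP-hard to distinguish rank one from rank larger than $n^{1/2-\varepsilon}$.
(iii) Any instance of affine rank minimization with a bounded rational solution can be turned into an instance of orthogonal transform learning, with only a constant loss in the rank. This is how (i) follows from (ii).

Three devices in the proof of (ii) come from \cite{openai}: encoding an assignment by an interpolating polynomial, splitting its powers according to the satisfying assignments of each clause, and imposing divisibility conditions on shifted powers. There they are applied to tables over a finite field, and the cost is Hamming weight. Here we work in characteristic zero and arrange the data so that a true solution has rank one. We decode by a determinant estimate that needs only linearly many powers in the rank, which gives the exponent $1/2$.

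The paper is organized as follows. Section \ref{sec:def} defines optimal transforms and relates them to matrix pencils. Section \ref{sec:main} states the hardness results and describes the reduction. Section \ref{sec:cons} gives consequences for transform learning, and Section \ref{sec:end} concludes. The proofs of the lemmas and theorems are in the Appendix.

\subsection{Notation and Preliminaries}

Tensors are written as calligraphic letters and matrices as boldface capitals. The $k$-th frontal slice of $\A\in\C^{n_1\times n_2\times n_3}$ is the $n_1\times n_2$ matrix $\A^{(k)}$, and $\|\A\|_F$ is the Frobenius norm. Standard basis vectors are denoted by $e_a$. Inputs have rational entries written in binary.

A \emph{pencil} in $N\ge1$ variables is an affine family of matrices
\[
\B(x)=\B_0+\sum_{a=1}^N x_a\B_a .
\]
We call $\B_1,\dots,\B_N$ its \emph{generators}, and we write
\[
\mr(\B)=\min_{x\in\C^N}\rank \B(x).
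\]
A \emph{formula} is a 3-CNF formula with at least one clause, in which every clause has three distinct variables. Satisfiability of such formulas is NP-complete.

\section{Optimal Transforms}\label{sec:def}

\begin{definition}[\cite{kka,snz}]
Let $\A\in\C^{n_1\times n_2\times n_3}$ and let $\Ph\in\C^{n_3\times n_3}$ be invertible. The transformed tensor $\Ph[\A]$ and the tubal rank of $\A$ under $\Ph$ are given by
\[
\Ph[\A]^{(k)}=\sum_{l=1}^{n_3}\Ph_{kl}\,\A^{(l)},\qquad
\rank_{\Ph}(\A)=\max_k\ \rank\big(\Ph[\A]^{(k)}\big).
\]
\end{definition}

\begin{definition}
The optimal tubal ranks $t_O(\A)$, $t_U(\A)$ and $t_{GL}(\A)$ are the minima of $\rank_{\Ph}(\A)$ over real orthogonal, unitary and complex invertible matrices $\Ph$, respectively.
\end{definition}

Clearly
\[
t_{GL}(\A)\le t_U(\A)\le t_O(\A)\le\min(n_1,n_2).
\]

Suppose that the coefficients of a pencil are used as frontal slices. Then a row of $\Ph$ with a nonzero first entry selects a multiple of a member of the pencil. The difficulty is that the other rows must be orthogonal to this row and must give low-rank slices too. The next lemma shows that this can be arranged without knowing the low-rank member in advance.

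Given a rational pencil $\B$ in $N$ variables and an integer $L\ge 1$, let $\A(\B,L)$ be the tensor with $n_3=2(N+1)(N+2)$ frontal slices
\begin{equation}\label{eq:tensor}
\B_0,\quad 2NL\,\B_1,\quad\dots,\quad 2NL\,\B_N,\quad \mathbf 0,\quad\dots,\quad\mathbf 0 .
\end{equation}

\begin{lemma}\label{lem:frame}
Let $\A=\A(\B,L)$.
\begin{enumerate}
\item[(i)] We have $t_{GL}(\A)\ge\mr(\B)$.
\item[(ii)] Suppose that $x^*\in\Q^N$, that $\|x^*\|_\infty\le L$, and that $\B(x^*),\B_1,\dots,\B_N$ all have rank at most $g$. Then $\rank_{\Ph}(\A)\le 2g$ for some orthogonal matrix $\Ph$ with rational entries.
\end{enumerate}
\end{lemma}

The proof is given in Appendix A.

\section{Hardness Results}\label{sec:main}

Our main result is the following theorem.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1/2)$ there is a deterministic polynomial-time algorithm that maps a formula to a tensor $\A\in\Q^{n_1\times n\times n_3}$, where $n\le n_1$ and $n^{1/2-\varepsilon}>10$, with the following properties.
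\begin{enumerate}
\item[(i)] If the formula is satisfiable, then $\rank_{\Ph}(\A)\le10$ for some rational orthogonal matrix $\Ph$.
\item[(ii)] If the formula is not satisfiable, then $\rank_{\Ph}(\A)>n^{1/2-\varepsilon}$ for every complex invertible matrix $\Ph$.
\end{enumerate}
The dimension $n$ can be required to exceed any fixed constant.
\end{theorem}

\begin{remark}
The tensor \eqref{eq:tensor} has zero slices, but the hardness does not depend on this. Replace each slice $\A^{(k)}$ by the block diagonal matrix whose blocks are $\A^{(k)}$ and the column $e_k\in\Q^{n_3}$. The slices become linearly independent, and the rank of every transformed slice increases by exactly one.
\end{remark}

The gap in Theorem \ref{thm:main} comes from the following statement about matrices.

\begin{theorem}\label{thm:matrix}
For every $\varepsilon\in(0,1/2)$, given a rational system of linear equations in the entries of an $n\times n$ matrix, it is NP-hard to distinguish between the following cases:
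\begin{enumerate}
\item[(i)] the system has a rational solution of rank one;
\item[(ii)] every complex solution has rank larger than $n^{1/2-\varepsilon}$.
\end{enumerate}
\end{theorem}

\subsection{The Reduction}

The first step produces a pencil from a formula.

\begin{lemma}\label{lem:core}
Given a formula with at most $\sigma$ variables and at most $\sigma$ clauses, and an integer $d\ge1$, one can compute a rational pencil $\B$ of $h\times w$ matrices in $N\le hw$ variables and an integer $L\ge1$, in time polynomial in $\sigma$ and $d$, such that
\[
d^2/2\le w\le h,\qquad w=O(\sigma d^2),\qquad h=O(\sigma^4d^2),
\]
and the following statements hold.
\begin{enumerate}
\item[(i)] If the formula is satisfiable, then $\rank\B(x^*)=1$ for some $x^*\in\Q^N$ with $\|x^*\|_\infty\le L$.
\item[(ii)] If the formula is not satisfiable, then $\mr(\B)>d/2$.
\end{enumerate}
\end{lemma}

The idea is to represent an assignment by a polynomial $Q$ whose value at $i$ is the $i$-th bit. The intended solution is an outer product of two lists of coefficients of powers of $Q$. It is associated with the plane curve $Y=Q(X)$. Any solution of rank at most $d/2$ is also associated with a curve of small degree. We show that, on a suitable irreducible component of this curve, more than half of the branches above $X=i$ pass through the same Boolean value. These majority values satisfy the formula.

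The generators in Lemma \ref{lem:core} may have large rank, so Lemma \ref{lem:frame} cannot be applied yet. The second step gives each column its own copy of the variables and compares the copies along an expander. This is an analogue for rank of the degree reduction of Papadimitriou and Yannakakis \cite{py}.

\begin{lemma}\label{lem:local}
Let $\B$ be a rational pencil of $h\times w$ matrices in $N$ variables, and let $n=\lceil\sqrt w\,\rceil^2$. One can compute in polynomial time a rational pencil $\B'$ of $(h+4nN)\times n$ matrices in $nN$ variables such that
\begin{enumerate}
\item[(i)] every generator of $\B'$ has rank at most $5$;
\item[(ii)] $\rank\B'(x,\dots,x)=\rank\B(x)$ for every $x\in\C^N$;
\item[(iii)] $\mr(\B')\ge\mr(\B)/10$.
\end{enumerate}
\end{lemma}

Algorithm \ref{alg} summarizes the reduction. Lemmas \ref{lem:core} and \ref{lem:local} and both theorems are proved in Appendix B.

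\begin{algorithm}[h]
\caption{Reduction from satisfiability to transform learning}\label{alg}
\textbf{Input:} a formula, a bound $\sigma$ on its numbers of variables and clauses, and a constant $k$.\\
1: Compute $(\B,L)$ by Lemma \ref{lem:core} with $d=\sigma^k$.\\
2: Compute $\B'$ from $\B$ by Lemma \ref{lem:local}.\\
3: Form $\A=\A(\B',L)$ as in \eqref{eq:tensor}.\\
\textbf{Output:} the tensor $\A$.
\end{algorithm}

\section{Consequences for Transform Learning}\label{sec:cons}

In this section $n=\min(n_1,n_2)$, and $\varepsilon\in(0,1/2)$ is fixed.

\subsection{Optimal Tubal Rank}

\begin{corollary}
Each of $t_O$, $t_U$ and $t_{GL}$ is NP-hard to approximate within a factor $n^{1/2-\varepsilon}$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} with $\varepsilon/2$, and take $n$ so large that $n^{\varepsilon/2}>10$. The three quantities are at most $10$ in the satisfiable case and larger than $10\,n^{1/2-\varepsilon}$ otherwise.
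\end{proof}

\subsection{Truncation Error}

Define the optimal rank-$r$ truncation error by
\[
E_r(\A)=\min\big\{\|\A-\X\|_F:\ t_O(\X)\le r\big\}.
\]
This is the error of the truncated tensor SVD under the best orthogonal transform. It cannot be matched up to any factor, even with a much larger rank and a larger class of transforms.

\begin{corollary}
Let $\gamma$ be any finite-valued function of the input. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every rational tensor $\A$ with $n^{1/2-\varepsilon}>10$, a rational tensor $\X$ such that
\[
t_{GL}(\X)\le n^{1/2-\varepsilon}\qquad\text{and}\qquad\|\A-\X\|_F\le\gamma\,E_{10}(\A).
\]
\end{corollary}

\begin{proof}
Run the algorithm on the tensor of Theorem \ref{thm:main}. If the formula is satisfiable, then $E_{10}(\A)=0$, so $\X=\A$. Otherwise $t_{GL}(\A)>n^{1/2-\varepsilon}$, so $\X\ne\A$.
\end{proof}

A fully observed tensor is a special case of tensor completion. The same obstruction therefore applies to completion with a learned transform when no assumption beyond low tubal rank is made.

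\section{Concluding Remarks}\label{sec:end}

We have shown that a tensor can have constant tubal rank under an orthogonal transform while it is NP-hard to find any transform that brings its tubal rank down to $n^{1/2-\varepsilon}$. The tractability of tensor SVD for a fixed transform thus does not extend to a learned one, and guarantees for learned transforms need further assumptions on the data.

The result has two limits. First, it leaves open the factors between $n^{1/2}$ and the trivial factor $n$. Second, the entries of our tensors have polynomially many bits but can be exponentially large. We therefore make no claim about additive error $\delta\|\A\|_F$ for constant or inverse-polynomial $\delta$, or about minimizing a transformed nuclear norm.

\section*{Appendix A. Proof of Lemma \ref{lem:frame}}

Number the slices in \eqref{eq:tensor}, and the columns of $\Ph$, starting from $0$.

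(i) Column $0$ of an invertible matrix $\Ph$ has a nonzero entry $\Ph_{k0}$. The corresponding transformed slice is $\Ph_{k0}\B(x)$ with $x_a=2NL\,\Ph_{ka}/\Ph_{k0}$. Its rank is at least $\mr(\B)$.

(ii) Put $v=x^*/(2NL)$, so that $\|v\|_1\le1/2$. Define the following matrices, indexed by $0,\dots,N$:
\[
\mathbf S=\begin{pmatrix}1&0\\ v&\mathbf I\end{pmatrix},\qquad
\mathbf G=\mathbf S^{-1}\mathbf S^{-T}=\begin{pmatrix}1&-v^T\\-v&\mathbf I+vv^T\end{pmatrix}.
\]
Every diagonal entry of $\mathbf G$ is at least $1$. The absolute values of the off-diagonal entries sum to at most $1/2$ in row $0$, and to at most $|v_a|(1+\|v\|_1)\le3/4$ in row $a\ge1$. Hence $\mathbf G$ is diagonally dominant and has the standard decomposition
\[
\mathbf G=\sum_{a<b}|\mathbf G_{ab}|\,(e_a+s_{ab}e_b)(e_a+s_{ab}e_b)^T
+\sum_a\Big(\mathbf G_{aa}-\sum_{b\ne a}|\mathbf G_{ab}|\Big)e_ae_a^T,
\]
where $s_{ab}$ is the sign of $\mathbf G_{ab}$. There are $(N+1)(N+2)/2$ terms. Each coefficient is a nonnegative rational number, and hence a sum of four rational squares by Lagrange's theorem. It follows that
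\[
\mathbf G=\sum_{k=1}^{n_3}z_kz_k^T,
\]
where each $z_k\in\Q^{N+1}$ has at most two nonzero entries.

Put $\phi_k=\mathbf Sz_k$. Then $\sum_k\phi_k\phi_k^T=\mathbf{S}\mathbf{G}\mathbf{S}^T=\mathbf I$. Thus the matrix with rows $\phi_k^T$ has orthonormal columns $u_0,\dots,u_N\in\Q^{n_3}$.

These vectors are the first columns of a rational orthogonal matrix. Indeed, suppose that a rational orthogonal matrix $\Ph$ has $\Ph e_b=u_b$ for all $b<a$, and that $\Ph e_a\ne u_a$. The reflection along $\Ph e_a-u_a$ is rational, sends $\Ph e_a$ to $u_a$, and fixes $u_0,\dots,u_{a-1}$. Starting from the identity and applying such reflections, we obtain $\Ph e_a=u_a$ for $0\le a\le N$.

For this $\Ph$, we have $\phi_{k0}=z_{k0}$ and $\phi_{ka}=z_{k0}v_a+z_{ka}$ for $a\ge1$. The $k$-th transformed slice is therefore
\[
\phi_{k0}\B_0+2NL\sum_{a=1}^N\phi_{ka}\B_a
=z_{k0}\,\B(x^*)+2NL\sum_{a=1}^Nz_{ka}\B_a .
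\]
At most two terms on the right are nonzero, so its rank is at most $2g$. \qed

\section*{Appendix B. Proofs of Theorems \ref{thm:main} and \ref{thm:matrix}}

We first define a linear system and prove three lemmas about its solutions. These give Lemma \ref{lem:core}. We then prove Lemma \ref{lem:local} and choose the parameters.

\subsection*{The Linear System}

Let the variables of the formula be $1,\dots,m$, and put
\[
T=9md .
\]
A \emph{type} is a pair $\tau=(C,\beta)$, where $C$ is a clause and $\beta=(\beta_i)_{i\in C}$ is one of the seven Boolean assignments to the variables of $C$ that satisfy $C$.

The unknown is a matrix $\W$. Its rows are indexed by triples $(\tau,l,a)$ with $0\le l\le T$ and $0\le a\le ml$. Its columns are indexed by pairs $(j,b)$ with $0\le j\le d$ and $0\le b\le mj$. The numbers $h$ of rows and $w$ of columns obey the bounds in Lemma \ref{lem:core}. Define the polynomials
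\[
H_{\tau,l,j}(X)=\sum_{a,b}\W_{(\tau,l,a),(j,b)}\,X^{a+b}.
\]
The first group of equations is the following.
\begin{enumerate}
\item[(E1)] The polynomial $H_{\tau,l,j}$ depends only on $\tau$ and $l+j$.
\end{enumerate}
Under (E1), let $\Lambda_\tau$ be the $\C[X]$-linear map defined on polynomials in $\C[X,Y]$ of $Y$-degree at most $T+d$ by $\Lambda_\tau(Y^{l+j})=H_{\tau,l,j}$. By construction,
\begin{equation}\label{eq:deg}
\deg\Lambda_\tau(Y^l)\le ml\qquad(0\le l\le T+d).
\end{equation}
The remaining equations are these.
\begin{enumerate}
\item[(E2)] The map $\Lambda=\sum_\beta\Lambda_{(C,\beta)}$ is the same for all clauses $C$, and $\Lambda(1)=1$.
\item[(E3)] For every type $\tau=(C,\beta)$, every variable $i$ of $C$ and every $0\le l\le T$, the polynomial $\Lambda_\tau\big((Y-\beta_i)^l\big)$ is divisible by $(X-i)^l$.
\end{enumerate}
Conditions (E1)--(E3) are linear equations in the entries of $\W$ with integer coefficients. They can be written down in time polynomial in $\sigma$ and $d$.

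\subsection*{Useful Lemmas}

\begin{lemma}\label{lem:yes}
If the formula is satisfiable, then (E1)--(E3) have a rational solution of rank one whose entries are at most $L=((m+2)!)^{T+d}$ in absolute value.
\end{lemma}

\begin{proof}
Fix a satisfying assignment. Let $Q\in\Q[X]$ be the polynomial of degree less than $m$ such that $Q(i)$ is the value of variable $i$. Put $\chi_{(C,\beta)}=1$ if the assignment restricts to $\beta$ on $C$, and $\chi_{(C,\beta)}=0$ otherwise. Let $[X^a]$ denote extraction of the coefficient of $X^a$, and set
\[
\W_{(\tau,l,a),(j,b)}=\big(\chi_\tau\,[X^a]Q^l\big)\cdot\big([X^b]Q^j\big).
\]
This matrix has rank one, and $H_{\tau,l,j}=\chi_\tau Q^{l+j}$. So (E1) holds, with $\Lambda_\tau(f)=\chi_\tau f(X,Q(X))$. Each clause has exactly one type with $\chi_\tau=1$, which gives (E2). For that type and each variable $i$ of the clause, $X-i$ divides $Q-\beta_i$, which gives (E3).

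By Lagrange interpolation, the absolute values of the coefficients of $Q$ sum to at most $m(m+1)!\le(m+2)!$. This sum is submultiplicative, and the bound on the entries follows.
\end{proof}

\begin{lemma}\label{lem:curve}
Let $\W$ be a complex solution of (E1) with $\rank\W\le d/2$. Then there is a nonzero $q\in\C[X,Y]$ with $\deg_Xq\le md$ and $\deg_Yq\le d$ such that
\begin{equation}\label{eq:ann}
\Lambda_\tau(Y^lq)=0\qquad\text{for all types $\tau$ and all }0\le l\le T .
\end{equation}
\end{lemma}

\begin{proof}
Write $q=\sum_{j=0}^dq_j(X)Y^j$ with $\deg q_j\le md$. There are $(d+1)(md+1)$ unknown coefficients. For a vector $\omega$ in the row space of $\W$, put $\omega_j(X)=\sum_b\omega_{(j,b)}X^b$. The identity
\begin{equation}\label{eq:row}
\sum_{j=0}^d\omega_j(X)\,q_j(X)=0
\end{equation}
amounts to at most $2md+1$ homogeneous linear equations. Impose it for every $\omega$ in a basis of the row space. Since
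\[
(d/2)(2md+1)<(d+1)(md+1),
\]
there is a nonzero solution $q$. Then \eqref{eq:row} holds for every row of $\W$. Multiply it, for the row $(\tau,l,a)$, by $X^a$ and sum over $a$. This gives $\sum_jH_{\tau,l,j}\,q_j=0$, which is \eqref{eq:ann}.
\end{proof}

We use Hensel's lemma in the following form. Suppose that $p\in\C[[t]][Z]$ and that its reduction modulo $t$ is a nonzero polynomial vanishing to order exactly $\mu\ge0$ at $Z=0$. Then $p=gu$ in $\C[[t]][Z]$, where $g$ is monic of degree $\mu$ and the coefficient of $Z^0$ in $u$ is a unit of $\C[[t]]$. The leading coefficient of $p$ need not be a unit.

\begin{lemma}\label{lem:decode}
Suppose that $\W$ is a complex solution of (E1)--(E3) and that $q$ is as in the conclusion of Lemma \ref{lem:curve}. Then the formula is satisfiable.
\end{lemma}

\begin{proof}
Let $\F=\C(X)$, and extend each $\Lambda_\tau$ $\F$-linearly. If $q$ did not involve $Y$, then \eqref{eq:ann} with $l=0$ would give $\Lambda_\tau(1)=0$ for all $\tau$, contrary to (E2). So $\deg_Yq\ge1$.

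\smallskip
\emph{Step 1: choosing a component.}
For $f\in\F[Y]$, let $\widetilde\Lambda_\tau(f)$ be the value of $\Lambda_\tau$ on the remainder of $f$ modulo $q$. The functional $\widetilde\Lambda_\tau$ vanishes on the ideal $(q)$. By \eqref{eq:ann},
\begin{equation}\label{eq:agree}
\widetilde\Lambda_\tau(f)=\Lambda_\tau(f)\qquad\text{whenever }\deg_Yf\le T .
\end{equation}
By (E2), the functional $\widetilde\Lambda=\sum_\beta\widetilde\Lambda_{(C,\beta)}$ does not depend on $C$, and $\widetilde\Lambda(1)=1$.

Factor $q=c(X)\prod_pp^{\nu_p}$ in $\C[X,Y]$, where the polynomials $p$ are irreducible, pairwise non-associate and of positive $Y$-degree. By Gauss's lemma they remain irreducible and pairwise coprime in $\F[Y]$. The polynomials $q/p^{\nu_p}$ therefore generate the unit ideal of $\F[Y]$. Hence there is a factor $p$ such that $\widetilde\Lambda$ does not vanish on the ideal $(q/p^{\nu_p})$. Fix this $p$ for the rest of the proof, and put $\kappa=\deg_Yp$, so that $1\le\kappa\le d$.

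For each variable $i$, the polynomial $p(i,Y)$ is nonzero, since otherwise $X-i$ would divide $p$. Its degree is at most $\kappa$, so it has at most one root of multiplicity larger than $\kappa/2$. If there is such a root and it lies in $\{0,1\}$, assign it to variable $i$. Otherwise assign $0$. We show that this assignment satisfies every clause.

\smallskip
\emph{Step 2: a nonzero determinant of small degree.}
Fix a clause $C$. Since $\widetilde\Lambda=\sum_\beta\widetilde\Lambda_{(C,\beta)}$, there is a type $\tau=(C,\beta)$ such that $\widetilde\Lambda_\tau$ does not vanish on $(q/p^{\nu_p})$. Let $\nu$ be the smallest nonnegative integer such that $\widetilde\Lambda_\tau$ does not vanish on $(q/p^\nu)$. Then $1\le\nu\le\nu_p$. Put
\[
r=q/p^{\nu}\in\C[X,Y],\qquad \lambda(f)=\widetilde\Lambda_\tau(rf).
\]
We have $\deg_Xr\le md$ and $\deg_Yr\le d-\kappa$.

The functional $\lambda$ is nonzero and vanishes on $(p)$. Since $\F[Y]/(p)$ is a field, the bilinear form $(f_1,f_2)\mapsto\lambda(f_1f_2)$ on it is nondegenerate. Thus
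\[
\Delta=\det\big(\lambda(Y^{a+b})\big)_{0\le a,b<\kappa}\ne0 .
\]
Each polynomial $rY^{a+b}$ here has $Y$-degree at most $2d\le T$. By \eqref{eq:agree} and \eqref{eq:deg}, each entry of this matrix is a polynomial in $X$ of degree at most $md+2md$. Therefore $\Delta\in\C[X]$ and
\begin{equation}\label{eq:upper}
\deg\Delta\le3md\kappa .
\end{equation}

\smallskip
\emph{Step 3: the order of vanishing of the determinant.}
Let $i$ be a variable of $C$. Put $t=X-i$ and $Z=Y-\beta_i$. Let $\mu\in\{0,\dots,\kappa\}$ be the multiplicity of $\beta_i$ as a root of $p(i,Y)$. Extend all functionals linearly from $\F$ to $\C((t))$. By Hensel's lemma,
\[
p=gu,\qquad u=\sum_{l=0}^{\kappa-\mu}u_lZ^l,
\]
where $g\in\C[[t]][Z]$ is monic of degree $\mu$, every $u_l$ lies in $\C[[t]]$, and $u_0$ is a unit.

Set $s_j=\lambda(gZ^j)$ for $j\ge0$. Since $\lambda(pZ^j)=0$, we have
\begin{equation}\label{eq:rec}
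s_j=-u_0^{-1}\sum_{l=1}^{\kappa-\mu}u_l\,s_{j+l}\qquad(j\ge0).
\end{equation}
For $j\le T-d$, the polynomial $rgZ^j$ is a $\C[[t]]$-linear combination of $Z^j,Z^{j+1},\dots,Z^T$. By \eqref{eq:agree} and (E3), it follows that $s_j\in t^j\C[[t]]$.

Put $J=T-2d\ge7md$. We have just seen that $s_j\in t^J\C[[t]]$ for $J\le j\le J+d$. Since $\kappa-\mu\le d$, downward induction with \eqref{eq:rec} gives
\begin{equation}\label{eq:small}
s_j\in t^J\C[[t]]\qquad(0\le j\le J+d).
\end{equation}

Now compute $\Delta$ using the basis
\[
1,\ Z,\ \dots,\ Z^{\mu-1},\ g,\ gZ,\ \dots,\ gZ^{\kappa-\mu-1}
\]
for the rows and the basis $1,Z,\dots,Z^{\kappa-1}$ for the columns. Each basis consists of monic polynomials of degrees $0,\dots,\kappa-1$, so the determinant is unchanged. The first $\mu$ rows have entries in $\C[X]\subset\C[[t]]$. The other $\kappa-\mu$ rows have entries $s_{a+b}$ with $a+b\le2d\le J+d$, and these are divisible by $t^J$ by \eqref{eq:small}. Hence $\Delta$ vanishes at $X=i$ to order at least $J(\kappa-\mu)$.

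Comparing with \eqref{eq:upper}, we get $7md(\kappa-\mu)\le3md\kappa$. Thus $\mu\ge4\kappa/7>\kappa/2$, so the assignment of Step 1 gives variable $i$ the value $\beta_i$. This holds for all three variables of $C$, and $\beta$ satisfies $C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:core}]
Take $L$ from Lemma \ref{lem:yes}, and solve (E1)--(E3) by Gaussian elimination over $\Q$.

If the system is inconsistent, then the formula is not satisfiable by Lemma \ref{lem:yes}. In this case output a pencil with one zero generator and with $\B_0$ of rank $w\ge d+1$.

Otherwise write the general solution as a pencil $\B(x)$ whose variables are the free entries of $\W$, adding one zero generator if no entry is free. The same pencil describes all complex solutions. Statement (i) follows from Lemma \ref{lem:yes}. Statement (ii) follows from Lemmas \ref{lem:curve} and \ref{lem:decode}.
\end{proof}

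\subsection*{Generators of Constant Rank}

We use the Margulis--Gabber--Galil expander in the following form \cite[Section 8]{hlw}. For an integer $s\ge2$, let $\pi_1,\dots,\pi_4$ be the permutations of $(\Z/s\Z)^2$ that send $(y,z)$ to
\[
(y+2z,\,z),\qquad(y+2z+1,\,z),\qquad(y,\,z+2y),\qquad(y,\,z+2y+1).
\]
Let $\mathbf P_1,\dots,\mathbf P_4$ be their permutation matrices. Then the second largest eigenvalue of $\sum_\ell(\mathbf P_\ell+\mathbf P_\ell^T)$ is at most $5\sqrt2$.

Put $n=s^2$. For a set $S$ of vertices, let $\partial S$ be the number of pairs $(c,\ell)$ such that exactly one of $c$ and $\pi_\ell(c)$ lies in $S$. Applying the eigenvalue bound to the indicator vector of $S$ gives
\begin{equation}\label{eq:exp}
\partial S\ge(8-5\sqrt2)\,\frac{|S|(n-|S|)}n\ge\frac89\cdot\frac{|S|(n-|S|)}n .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Let $s=\lceil\sqrt w\,\rceil$. If $s=1$, then \eqref{eq:exp} holds trivially. Append zero columns to $\B$ so that it has $n=s^2$ columns, and index them by $c\in(\Z/s\Z)^2$. The variables of $\B'$ are vectors $x^c\in\C^N$, one for each column. The matrix $\B'$ has two blocks.
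\begin{itemize}
\item Column $c$ of the upper block is column $c$ of $\B(x^c)$.
\item The lower block has one row for each triple $(c,\ell,a)$ with $1\le\ell\le4$ and $1\le a\le N$. This row has the entry $x^c_a-x^{\pi_\ell(c)}_a$ in column $c$ and zeros elsewhere.
\end{itemize}
The variable $x^c_a$ occurs only in the columns $c,\pi_1^{-1}(c),\dots,\pi_4^{-1}(c)$, which proves (i). If all $x^c$ are equal, then the lower block vanishes, which proves (ii).

For (iii), fix values of the variables and let $\rho$ be the rank of the resulting matrix. The nonzero columns of the lower block have disjoint supports, so there are at most $\rho$ of them. Hence at most $4\rho$ pairs $(c,\ell)$ have $x^c\ne x^{\pi_\ell(c)}$.

Partition the columns into classes $S_1,S_2,\dots$ according to the value of $x^c$, with $S_1$ a largest class. Each such pair is counted twice in $\sum_j\partial S_j$. By \eqref{eq:exp},
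\[
8\rho\ge\sum_j\partial S_j\ge\frac89\sum_j\frac{|S_j|(n-|S_1|)}n=\frac89\,(n-|S_1|).
\]
So at most $9\rho$ columns lie outside $S_1$. Let $x$ be the common value of $x^c$ on $S_1$. The matrix $\B(x)$ differs from the upper block in at most $9\rho$ columns, and the upper block has rank at most $\rho$. Therefore $\mr(\B)\le\rank\B(x)\le10\rho$.
\end{proof}

\subsection*{Choice of the Parameters}

Fix an integer $k\ge2/\varepsilon$ and put $d=\sigma^k$. Since $\sigma$ is only an upper bound on the size of the formula, we may assume that it exceeds any fixed constant. If $n=O(\sigma^4d^2)$, then
\[
n^{1/2-\varepsilon}=O\big(\sigma^2d^{\,1-2\varepsilon}\big)=O(d/\sigma^2).
\]
For sufficiently large $\sigma$, this gives
\begin{equation}\label{eq:par}
n^{1/2-\varepsilon}\le d/20 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:matrix}]
Append zero columns to the pencil of Lemma \ref{lem:core} so that its matrices are square of order $n=h=O(\sigma^4d^2)$. Describe its range by rational linear equations. A satisfiable formula gives a rational solution of rank one. For an unsatisfiable formula, every complex solution has rank larger than $d/2$, and hence larger than $n^{1/2-\varepsilon}$ by \eqref{eq:par}.
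\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Run Algorithm \ref{alg}. It takes polynomial time because $k$ is a constant and $L$ has polynomially many bits. The slices of $\A$ have $n$ columns, where $d^2/2\le n\le4w=O(\sigma d^2)$, and they have $n_1=h+4nN\ge n$ rows. In particular \eqref{eq:par} applies, and $n$ exceeds any fixed constant when $\sigma$ is large.

Suppose that the formula is satisfiable. By Lemmas \ref{lem:core} and \ref{lem:local}, the pencil $\B'$ has rank one at the rational point $(x^*,\dots,x^*)$, whose entries are at most $L$ in absolute value. Its generators have rank at most $5$. Lemma \ref{lem:frame}(ii) with $g=5$ gives a rational orthogonal matrix $\Ph$ with $\rank_{\Ph}(\A)\le10$.

Suppose that the formula is not satisfiable. Lemma \ref{lem:frame}(i), Lemma \ref{lem:local}(iii), Lemma \ref{lem:core}(ii) and \eqref{eq:par} give
\[
t_{GL}(\A)\ge\mr(\B')\ge\frac{\mr(\B)}{10}>\frac d{20}\ge n^{1/2-\varepsilon}. \qedhere
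\]
\end{proof}

\end{document}
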